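# Sharp Warm-up Guarantees for FedFrozen: How Many Rounds Does an Attention Kernel Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedFrozen trains an attention model by federated averaging and then freezes its query/key block. The quality of the frozen kernel is measured by a profile objective $h_\lambda$, in which the ridge-regularized value block is minimized out. Du, Li, Feng and Feng showed that warm-up performs inexact descent on $h_\lambda$. Their bound contains an uncontrolled tracking error and a heterogeneity term of the same order in the step size as the descent term, so it does not give convergence. We control both terms for the same algorithm. Our analysis holds for every ridge parameter $\lambda>0$ and assumes no bound on the iterates, the loss gradient or the client dissimilarity. For $\lambda\le1$ and $\epsilon\le c\sqrt\lambda$, we show that the worst-case number of warm-up rounds needed to reach $\|\nabla h_\lambda\|\le\epsilon$ is $\Theta(\lambda^{-7/2}\epsilon^{-3})$ with two or more local steps, and $\Theta(\lambda^{-3}\epsilon^{-2})$ with one. The lower bounds cover every constant step size and are realized by linear attention with six tokens and two clients. We also give a freezing rule that the server can evaluate, and we show that block-specific step sizes save a further factor $1/\lambda$.

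## 1 Introduction

In federated learning (FL), clients take several gradient steps on their own data before a server averages their models [1]. When the data are heterogeneous, these local steps bias the averaged update. This effect is known as client drift [2].

The effect of drift on the training objective is well understood. Karimireddy et al. [2] and Koloskova et al. [3] give nonconvex rates for FedAvg; Patel et al. [4, 5] obtain tight or nearly tight convex rates; and Wang [6] determines the worst-case fixed-point bias on strongly convex quadratics. All of these results treat the model as a single block.

For attention models, Du et al. [7] propose **FedFrozen**, which freezes the query/key block $\Phi$ after a warm-up and then trains only the value block $\theta$. What matters at the freezing time is the best loss that the kernel supports, $h_\lambda(\Phi)=\min_\theta f_\lambda(\Phi,\theta)$. This is the reduced objective of variable projection [8]. With $E$ local steps of size $\eta$, their main theorem states that
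$$
h_\lambda(\Phi^{t+1})\le h_\lambda(\Phi^t)-\frac{3\eta E}{8}\|\nabla h_\lambda(\Phi^t)\|^2+C_e\eta E\|e_t\|^2+\frac{(M^2+C(B^2-1)\lambda)\eta E}{16B^2}.\tag{1}
$$
Here $e_t$ is the difference between the value block and its optimum for the current kernel, and $M,B$ are gradient dissimilarity constants. The error $e_t$ is not estimated, and a smaller step does not shrink the last term relative to the descent term. The theorem also assumes bounded loss gradients, value iterates bounded by some $B_\theta$, and $\lambda=\Omega(1/B_\theta)$.

General tools close only part of this gap. Federated bilevel methods [9, 10] find stationary points of reduced objectives, but they use other algorithms. The FedAvg rates of [2, 3] do apply to the warm-up, and strong convexity in $\theta$ converts them into bounds on $\nabla h_\lambda$. However, this conversion loses several powers of $\lambda$, which is small in practice ($10^{-3}$ in the simulations of [7]). Table 1 gives the comparison.

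**Table 1.** Warm-up rounds needed for $\|\nabla h_\lambda\|\le\epsilon$, where $\lambda\le1$ and $\epsilon\le c\sqrt\lambda$. The second and third rows are derived in Remark 2.

| Analysis | $E=1$ | $E\ge2$ |
|---|---|---|
| Du et al. [7, Theorem 1] | no rate | no rate |
| FedAvg rates [2, 3] with the constants of [7] | $O(\lambda^{-6}\epsilon^{-2})$ | $O(\lambda^{-9}\epsilon^{-3})$ |
| FedAvg rates [2, 3] with our Lemma 2 | $O(\lambda^{-4}\epsilon^{-2})$ | $O(\lambda^{-6}\epsilon^{-3})$ |
| **This paper, same algorithm** | $\Theta(\lambda^{-3}\epsilon^{-2})$ | $\Theta(\lambda^{-7/2}\epsilon^{-3})$ |
| **This paper, block step sizes** | $O(\lambda^{-2}\epsilon^{-2})$ | $O(\lambda^{-5/2}\epsilon^{-3})$ |

We make three contributions. First, we strengthen (1) to a convergence theorem under fewer assumptions. The tracking error is bounded explicitly, and the drift that accumulates in the freezing bias is of fifth order in the step size instead of first order. Second, we prove matching lower bounds within the linear-attention model. Third, we derive a computable freezing rule, a faster choice of step sizes, and an end-to-end bound whose drift term vanishes with the step size.

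Two ingredients have precedents. One of our lemmas uses a surrogate objective for FedAvg. Surrogates have been obtained for quadratics [11] and by backward error analysis [12]. Ours is built from Moreau envelopes, which appear as federated objectives in [13] and as potential functions in [14]. One of our hard instances uses two clients with unequal curvature, following the lower bound of [2]. The main gain in $\lambda$ comes from a property of the model: the suboptimality of the value block controls the change in the clients' *full* gradients, including their kernel components (Lemmas 3 and 5).

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $D$ for the Fréchet derivative and $^*$ for the adjoint. A function is $L$-smooth if its gradient is $L$-Lipschitz. In our bounds, asymptotic notation and the small constant $c>0$ depend only on the six constants of Assumption 1.

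## 2 Methodology

### 2.1 Problem Formulation

We use the model of [7]. There are $K$ clients with distributions $\mathcal D_k$ and weights $p_k\ge0$ summing to one. Let $H\in\mathbb R^{n\times d}$ be an input embedding and $\varphi$ a row-wise feature map. Put $\Phi=(W^Q,W^K)$, $\theta=W^V$ and $w=(\Phi,\theta)$. The attention output is
$$
O=Z(H;\Phi)\theta,\qquad Z(H;\Phi)=\varphi(HW^Q)\varphi(HW^K)^\top H .
$$
The local objectives are
$$
F_k(w)=\mathbb E_{\mathcal D_k}\,\ell(Z(H;\Phi)\theta,y),\qquad F_k^\lambda(w)=F_k(w)+\tfrac\lambda2\|\theta\|^2,
$$
and the global objectives are $f=\sum_kp_kF_k$ and $f_\lambda=\sum_kp_kF_k^\lambda$. We write
$$
\theta^\star(\Phi)=\arg\min_\theta f_\lambda(\Phi,\theta),\qquad h_\lambda(\Phi)=f_\lambda(\Phi,\theta^\star(\Phi)),\qquad f_\lambda^\star=\inf f_\lambda .
$$

### 2.2 Algorithm Design

Phase 1 of FedFrozen runs $T$ warm-up rounds:
$$
w^t_{k,0}=w^t,\qquad w^t_{k,j+1}=w^t_{k,j}-\eta\nabla F_k^\lambda(w^t_{k,j})\quad(0\le j<E),\qquad w^{t+1}=\sum_kp_kw^t_{k,E}.\tag{2}
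$$
Phase 2 starts from a warm-up iterate $w^\tau$, holds $\Phi^\tau$ fixed, and applies (2) to the value block only.

Du et al. take $\tau=T$ and tune $T$ by validation. We also analyze the rule
$$
\hat\tau\in\arg\min_{0\le t<T}\|g^t\|,\qquad g^t:=\frac{w^t-w^{t+1}}{\eta E},
$$
which freezes at the round where the server model moved least. It requires one stored checkpoint and no additional information from the clients.

## 3 Theoretical Analysis

We first bound the progress of the warm-up. We then show that the resulting round complexity cannot be improved. Finally, we carry the bound through the frozen phase.

### 3.1 Phase 1: Convergence of the Kernel Profile

As in [7], the freezing bias and the value residual are
$$
B_t=h_\lambda(\Phi^t)-f_\lambda^\star,\qquad R_t=f_\lambda(w^t)-h_\lambda(\Phi^t).
$$
Let $\Delta=B_0+R_0$ be the initial gap.

**Assumption 1.**

- (A1) $\|H\|\le R_H$.
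- (A2) As a map on matrices, $\varphi$ is continuously differentiable, $\|\varphi\|\le B_\varphi$, $\|D\varphi\|_{\rm op}\le J_\varphi$, and $D\varphi$ is $M_\varphi$-Lipschitz.
- (A3) Each $\ell(\cdot,y)$ is nonnegative, convex and $L_O$-smooth. The number $\ell_0>0$ is an upper bound on $\frac\lambda2\|\theta^0\|^2$ and on every $\mathbb E_{\mathcal D_k}\ell(0,y)$.

These are conditions (A1.1), (A1.4) and (A1.5) of [7] for a nonnegative loss. They cover the squared loss and cross-entropy. In the setting of (1), nonnegativity costs no generality (Remark 1). Define
$$
A_0=B_\varphi^2R_H,\quad A_1=\sqrt2B_\varphi J_\varphi R_H^2,\quad A_2=(B_\varphi M_\varphi+J_\varphi^2)R_H^3,\quad r=\sqrt{2\ell_0/\lambda},
$$
$$
L=\lambda+L_O(A_0^2+9A_1^2r^2)+\big(\sqrt{2L_O\ell_0}+3L_OA_0r\big)(A_1+3A_2r),\tag{3}
$$
$$
\kappa=L/\lambda,\qquad \gamma=\eta E,\qquad q=\eta(E-1)L .
$$
For $\lambda\le1$ we have $L=\Theta(\lambda^{-1})$ and $\kappa=\Theta(\lambda^{-2})$.

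We measure heterogeneity only at optimal value blocks:
$$
\zeta_t^2=\sum_kp_k\big\|(\nabla F_k-\nabla f)(\Phi^t,\theta^\star(\Phi^t))\big\|^2,\qquad \zeta=\max_{0\le t\le T}\zeta_t .
$$
Lemma 3 shows that $\zeta^2\le2L\ell_0$ for arbitrary client data. Our error measure combines profile stationarity with tracking:
$$
\mathcal G_t=\|\nabla h_\lambda(\Phi^t)\|^2+2LR_t .
$$
It controls $e_t=\theta^t-\theta^\star(\Phi^t)$, since $R_t\ge\frac\lambda2\|e_t\|^2$.

**Theorem 1.** *Let Assumption 1 hold, let $\lambda>0$, and suppose that $\gamma L\le\frac12$ and $q\le\frac1{16}\kappa^{-1/4}$. Then for $0\le t<T$,*
$$
h_\lambda(\Phi^{t+1})\le h_\lambda(\Phi^t)-\frac{7\gamma}{16}\|\nabla h_\lambda(\Phi^t)\|^2+3\gamma LR_t+3\gamma q^2\zeta_t^2,\tag{4}
$$
$$
\mathcal G_t\le14\kappa\|g^t\|^2+86q^2\zeta_t^2.\tag{5}
$$
*For $0\le t\le T$, the freezing bias satisfies*
$$
(1-2q)(B_t+R_t)\le\Delta-\frac{7\gamma}{15}\sum_{s<t}\|g^s\|^2+14\gamma q^4\sum_{s<t}\zeta_s^2+\frac qL\zeta_t^2.\tag{6}
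$$
*Consequently,*
$$
\max\Big\{\mathcal G_{\hat\tau},\ \frac1T\sum_{t<T}\mathcal G_t\Big\}\le\frac{30\kappa(\Delta+q\zeta^2/L)}{\gamma T}+\big(86q^2+420\kappa q^4\big)\zeta^2.\tag{7}
$$

Inequality (4) already sharpens (1). The dissimilarity condition of [7] is $\sum_kp_k\|\nabla F_k\|^2\le M^2+B^2\|\nabla f\|^2$. Since $\nabla f=(\nabla h_\lambda,-\lambda\theta^\star)$ at $(\Phi,\theta^\star(\Phi))$, this condition gives
$$
\zeta_t^2\le M^2+2\ell_0(B^2-1)\lambda+(B^2-1)\|\nabla h_\lambda(\Phi^t)\|^2 .
$$
Also $R_t\le\frac12(L_OA_0^2+\lambda)\|e_t\|^2$. Hence, for $q\le1/(16B)$, (4) gives (1) with the factor $1/(16B^2)$ replaced by $3q^2$, which vanishes with the step size. It gives $C_e=O(\lambda^{-1})$, whereas the constant in the proof of [7] is of order at least $\lambda^{-4}$.

Inequalities (6) and (7) have no tracking error on their right-hand sides. The only error in (6) that grows with $t$ is of order $\gamma q^4$. The leading drift term in (7) carries no factor $\kappa$, and all drift terms vanish if $E=1$ or the clients are identical.

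The proof uses only that $Z$ is bounded and has a bounded Lipschitz derivative in $\Phi$. With the corresponding $A_0,A_1,A_2$, the theorem therefore also covers the softmax models $Z=\operatorname{softmax}(H\Phi H^\top)H$ and $Z=\operatorname{softmax}(\varphi(HW^Q)\varphi(HW^K)^\top)H$.

### 3.2 Phase 1: Matching Lower Bounds

Fix the six constants of Assumption 1. Let $\mathcal P_\lambda$ be the class of linear-attention instances that satisfy it and have $f_\lambda(w^0)\le\ell_0$. An instance consists of a feature map, a loss, client data, weights and an initialization. The last condition always holds when $\theta^0=0$.

For $\lambda\le1$, $\eta E\le c\lambda$ and $\eta(E-1)\le c\lambda^2$, the right-hand side of (7) on this class is
$$
O\Big(\frac1{\lambda^2\eta ET}+\frac{\eta^2(E-1)^2}{\lambda^3}\Big).\tag{8}
$$
Both terms are necessary.

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ such that the following holds whenever the six constants are at least $C_0$. For all $\lambda\in(0,1]$, $\eta>0$ and $E,T\ge1$, some instance in $\mathcal P_\lambda$ satisfies*
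$$
\min_{0\le t\le T}\|\nabla h_\lambda(\Phi^t)\|^2\ge c_0\min\Big\{1,\ \frac1{\lambda^2\eta ET}+\frac{\eta^2(E-1)^2}{\lambda^3}\Big\}.
$$
*If $\eta\ge\lambda$, the right-hand side can be replaced by $c_0$. The instance has two clients with one sample each, $n=6$, $d=3$, a positive feature map and a Lipschitz loss.*

Let $T^\star$ be the least $T$ for which some step size $\eta$ achieves $\min_{t\le T}\|\nabla h_\lambda(\Phi^t)\|\le\epsilon$ on every instance of $\mathcal P_\lambda$.

**Corollary 1.** *In the setting of Theorem 2,*
$$
T^\star=\begin{cases}\Theta(\lambda^{-3}\epsilon^{-2}),&E=1,\ \epsilon\le c,\\[2pt] \Theta(\lambda^{-7/2}\epsilon^{-3}),&E\ge2,\ \epsilon\le c\sqrt\lambda.\end{cases}
$$
*The constants do not depend on $E$, and the kernel $\Phi^{\hat\tau}$ attains the upper bounds.*

The hard instances exploit the common step size. The kernel block can have curvature of order $1/\lambda$, which forces steps that are needlessly small for the value block. Larger value learning rates have been advocated for centralized fine-tuning [15]. In our setting they beat the lower bound above.

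**Corollary 2.** *Let $\lambda,\epsilon\in(0,1]$. Run the warm-up with step $\lambda\eta$ on $\Phi$ and step $\eta$ on $\theta$. For a suitable $\eta$, every instance of $\mathcal P_\lambda$ reaches $\|\nabla h_\lambda\|\le\epsilon$ within $O(\lambda^{-2}\epsilon^{-2})$ rounds if $E=1$, and within $O(\lambda^{-5/2}\epsilon^{-3})$ rounds if $E\ge2$.*

### 3.3 Phase 2 and the End-to-end Error

The frozen phase is strongly convex, and convergence to a neighborhood that shrinks with the step size is standard in that setting [2, 3]. Inequality (5) gives a last-iterate version.

**Proposition 1.** *Under the conditions of Theorem 1, let $w_{\tau,S}$ be the model obtained by freezing at round $\tau$ and running $S$ rounds of Phase 2. Then*
$$
f_\lambda(w_{\tau,S})-f_\lambda^\star\le B_\tau+\kappa e^{-2\lambda\gamma S}\big(35R_\tau+84q^2\ell_0\big)+86q^2\ell_0 .
$$

If $f$ has a minimizer whose value block has norm at most $B_\theta$, adding $\frac\lambda2B_\theta^2$ gives a bound on $f(w_{\tau,S})-\min f$. Proposition 1 of [7] fixes $\lambda$ and leaves an additive constant $CB_\theta$. Here every term except the freezing bias can be made arbitrarily small.

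## 4 Conclusion

We determined the worst-case number of rounds that the FedFrozen warm-up needs to produce a nearly stationary kernel, as a function of both the accuracy and the ridge parameter. As in [7], the analysis assumes exact local gradients and full participation, and it does not assert that the kernel is globally optimal. The lower bounds concern iteration (2) with a constant step size. We leave open the exact complexity for $E\ge2$ when $\epsilon\gg\sqrt\lambda$, and whether Corollary 2 is optimal among block step sizes.

# Appendix

## A Proofs

We use two standard facts about a $\beta$-smooth function $G$ on a Euclidean space [16]. If $G\ge0$, then $\|\nabla G\|^2\le2\beta G$. If $G$ is convex, then
$$
G(a)-G(b)-\langle\nabla G(b),a-b\rangle\ge\tfrac1{2\beta}\|\nabla G(a)-\nabla G(b)\|^2 .
$$
For $\rho>0$, let $\mathcal B_\rho$ be the convex set $\{(\Phi,\theta):\|\theta\|\le\rho\}$.

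### A.1 Proof of Theorem 1

The hypotheses of Theorem 1 are in force throughout this subsection. The first lemma adapts Lemmas 1 and 2 of [7] to losses with unbounded gradients.

**Lemma 1.** *We have $\|Z\|\le A_0$ and $\|D_\Phi Z\|_{\rm op}\le A_1$, and $D_\Phi Z$ is $A_2$-Lipschitz. For any $Z$ with these three properties, each $F_k^\lambda$ is continuously differentiable and is $L$-smooth on $\mathcal B_{3r}$.*

*Proof.* The first bound is immediate. For $U=(U^Q,U^K)$,
$$
DZ[U]=D\varphi(HW^Q)[HU^Q]\,\varphi(HW^K)^\top H+\varphi(HW^Q)\,\big(D\varphi(HW^K)[HU^K]\big)^\top H .
$$
Its norm is at most $B_\varphi J_\varphi R_H^2(\|U^Q\|+\|U^K\|)\le A_1\|U\|$. Changing $\Phi$ by $P=(P^Q,P^K)$ changes $DZ[U]$ by at most
$$
R_H^3\Big[B_\varphi M_\varphi\big(\|P^Q\|\|U^Q\|+\|P^K\|\|U^K\|\big)+J_\varphi^2\big(\|P^K\|\|U^Q\|+\|P^Q\|\|U^K\|\big)\Big]\le A_2\|P\|\|U\| .
$$

Next, $DO[U,V]=DZ[U]\theta+ZV$. On $\mathcal B_{3r}$ we therefore have $\|DO\|_{\rm op}^2\le A_0^2+9A_1^2r^2$, and $DO$ is $(A_1+3A_2r)$-Lipschitz. On the same set,
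$$
\|\nabla\ell(O,y)\|\le\|\nabla\ell(0,y)\|+L_O\|O\|\le\sqrt{2L_O\ell(0,y)}+3L_OA_0r .
$$
The sample gradient $DO^*[\nabla\ell(O,y)]$ is thus Lipschitz with constant
$$
L_O(A_0^2+9A_1^2r^2)+\big(\sqrt{2L_O\ell(0,y)}+3L_OA_0r\big)(A_1+3A_2r).
$$
Taking expectations, applying Jensen's inequality and adding $\lambda$ gives (3). The same integrable bounds hold at any radius, which justifies differentiation under the expectation everywhere. ∎

**Lemma 2.** *All local and server iterates lie in $\mathcal B_r$, and so does every $(\Phi,\theta^\star(\Phi))$. If $\sigma\ge0$ and $v+\sigma\nabla F_k^\lambda(v)\in\mathcal B_r$, then $v\in\mathcal B_r$.*

*Proof.* Write $F=F_k^\lambda$. For fixed $\Phi$, it is nonnegative, $\lambda$-strongly convex and globally $L$-smooth in $\theta$. The output vanishes at $\theta=0$, so $F(\Phi,0)\le\ell_0=\frac\lambda2r^2$ for every $\Phi$. Strong convexity then gives
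$$
\langle\nabla_\theta F(w),\theta\rangle\ge F(w)+\tfrac\lambda2(\|\theta\|^2-r^2).\tag{9}
$$
Since $\|\nabla_\theta F\|^2\le2LF$ and $\eta L\le1$,
$$
\|\theta-\eta\nabla_\theta F(w)\|^2\le(1-\eta\lambda)\|\theta\|^2+\eta\lambda r^2 .
$$
Hence local steps preserve $\mathcal B_r$. Averaging also preserves it, and $w^0\in\mathcal B_r$ by (A3).

The second claim follows from $\frac\lambda2\|\theta^\star(\Phi)\|^2\le h_\lambda(\Phi)\le\ell_0$. For the last claim, suppose that the value block $\theta_v$ of $v$ has norm greater than $r$. By (9), $\langle\nabla_\theta F(v),\theta_v\rangle\ge0$, so $\|\theta_v+\sigma\nabla_\theta F(v)\|>r$. ∎

The minimizer $\theta^\star(\Phi)$ is unique and lies in a fixed compact set. By Danskin's theorem, $h_\lambda$ is differentiable and
$$
\nabla f_\lambda(w^\star)=(\nabla h_\lambda(\Phi),0),\qquad w^\star:=(\Phi,\theta^\star(\Phi)).
$$

**Lemma 3.** *Let $w=(\Phi,\theta)\in\mathcal B_r$ and $R=f_\lambda(w)-h_\lambda(\Phi)$. Then*
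$$
\sum_kp_k\|\nabla F_k^\lambda(w)-\nabla F_k^\lambda(w^\star)\|^2\le2LR,\qquad\sum_kp_k\|\nabla F_k^\lambda(w^\star)\|^2\le2L\ell_0 .
$$

*Proof.* Let $\mathbb E$ denote expectation under $\sum_kp_k\mathcal D_k$. Put $e=\theta-\theta^\star$, $\alpha=\nabla\ell(Z\theta,y)$ and $\alpha^\star=\nabla\ell(Z\theta^\star,y)$. Since $\nabla_\theta f_\lambda(w^\star)=0$,
$$
2R=2\,\mathbb E\big[\ell(Z\theta,y)-\ell(Z\theta^\star,y)-\langle\alpha^\star,Ze\rangle\big]+\lambda\|e\|^2\ \ge\ N:=\frac{\mathbb E\|\alpha-\alpha^\star\|^2}{L_O}+\lambda\|e\|^2 .
$$
Nonnegativity of the loss gives
$$
\frac{\mathbb E\|\alpha^\star\|^2}{L_O}+\lambda\|\theta^\star\|^2\le2h_\lambda(\Phi)\le2\ell_0=\lambda r^2.\tag{10}
$$

The regularized sample gradient is $(DZ^*[\alpha\theta^\top],\,Z^\top\alpha+\lambda\theta)$. By Cauchy–Schwarz, the difference of its value components at $w$ and $w^\star$ satisfies
$$
\mathbb E\|Z^\top(\alpha-\alpha^\star)+\lambda e\|^2\le(L_OA_0^2+\lambda)N .
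$$
By (10), the difference of the kernel components satisfies
$$
\mathbb E\big\|DZ^*[(\alpha-\alpha^\star)\theta^\top+\alpha^\star e^\top]\big\|^2\le2A_1^2\big(r^2\mathbb E\|\alpha-\alpha^\star\|^2+L_O\lambda r^2\|e\|^2\big)=2L_OA_1^2r^2N .
$$
The sum is at most $LN\le2LR$. Jensen's inequality within each client proves the first claim.

In the same way, (10) bounds the mean squared sample gradient at $w^\star$ by $(L_OA_0^2+\lambda+L_OA_1^2r^2)\cdot2\ell_0\le2L\ell_0$. ∎

Now fix a round $t$, and abbreviate $w=w^t$, $g=g^t$ and $w_{k,j}=w^t_{k,j}$. Let $\operatorname{avg}$ denote the average over $k$ and $0\le j<E$ with weights $p_k/E$. Then $g=\operatorname{avg}\nabla F_k^\lambda(w_{k,j})$. Put
$$
\delta_{k,j}=w_{k,j}-w,\qquad \Gamma_k=\|\nabla F_k^\lambda(w)\|,\qquad \bar q=\frac q{1-q},
$$
$$
X=\sqrt{2LR_t},\qquad Y=L\big(\operatorname{avg}\|\delta_{k,j}\|^2\big)^{1/2}.
$$
Since $\kappa\ge1$, we have $q\le\frac1{16}$ and hence $\bar q^2\le\frac87q^2$.

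**Lemma 4.** *We have $L\|\delta_{k,j}\|\le\bar q\,\Gamma_k$ for $j<E$, and*
$$
\sum_kp_k\Gamma_k^2\le2(\zeta_t^2+\mathcal G_t),\tag{11}
$$
$$
Y^2\le\tfrac{16}7q^2(\zeta_t^2+\mathcal G_t)\le3q^2\zeta_t^2+\tfrac1{100}\mathcal G_t,\tag{12}
$$
$$
\|g-(\nabla h_\lambda(\Phi^t),0)\|\le X+Y.\tag{13}
$$

*Proof.* Let $m=\max_{j<E}\|\delta_{k,j}\|$. Summing the local steps and using smoothness gives $m\le\eta(E-1)(\Gamma_k+Lm)$. This is the first claim.

The variance decomposition gives $\sum_kp_k\|\nabla F_k^\lambda(w^\star)\|^2=\zeta_t^2+\|\nabla h_\lambda(\Phi^t)\|^2$. Together with Lemma 3, this yields (11), and (12) follows from the first claim. Finally, $\|g-\nabla f_\lambda(w)\|\le Y$ by smoothness, and $\|\nabla f_\lambda(w)-\nabla f_\lambda(w^\star)\|\le X$ by Lemma 3. ∎

Treating drift as an arbitrary gradient error would multiply $Y^2$ by $\kappa$ in the tracking bound. The next lemma avoids this factor by treating drift as a shift of each client's objective.

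**Lemma 5.** *Inequality (5) holds.*

*Proof.* Hold the offsets $\delta_{k,j}$ fixed and define $\hat f(v)=\operatorname{avg}F_k^\lambda(v+\delta_{k,j})$. This function is $\lambda$-strongly convex in the value block, and $\nabla\hat f(w)=g$. The points $w$ and $w^\star$ have the same kernel, so
$$
\hat f(w)-\hat f(w^\star)\le\frac{\|g\|^2}{2\lambda}.
$$
By Lemma 2, both $w+\delta_{k,j}$ and $w^\star+\delta_{k,j}$ lie in $\mathcal B_{3r}$. Expanding around $w$ and around $w^\star$, and then using Cauchy–Schwarz and Lemma 3, gives
$$
\begin{aligned}
\hat f(w)-\hat f(w^\star)&\ge R_t+\operatorname{avg}\big\langle\nabla F_k^\lambda(w)-\nabla F_k^\lambda(w^\star),\delta_{k,j}\big\rangle-L\operatorname{avg}\|\delta_{k,j}\|^2\\
&\ge\frac{X^2}{2L}-\frac{XY}L-\frac{Y^2}L .
\end{aligned}
$$
Thus $X^2\le\kappa\|g\|^2+2XY+2Y^2$. Since $2XY\le\frac12X^2+2Y^2$, we get $X^2\le2\kappa\|g\|^2+8Y^2$.

By (13), $\|\nabla h_\lambda(\Phi^t)\|^2\le(\|g\|+Y+X)^2\le4\|g\|^2+4Y^2+2X^2$. Adding $X^2$ and using (12),
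$$
\mathcal G_t\le10\kappa\|g\|^2+28Y^2\le10\kappa\|g\|^2+64q^2\zeta_t^2+\tfrac14\mathcal G_t .
$$
Rearranging proves (5). ∎

It remains to bound the movement of the server. Define $\Psi_{k,0}=F_k^\lambda$ and
$$
\Psi_{k,j}(w)=\min_v\Big\{F_k^\lambda(v)+\frac{\|v-w\|^2}{2j\eta}\Big\}\quad(1\le j<E),\qquad\Psi=\operatorname{avg}\Psi_{k,j}.
$$
The minima are attained because $F_k^\lambda$ is continuous and nonnegative. The function $\Psi$ does not depend on $t$.

**Lemma 6.** *We have*
$$
f_\lambda(w^t)-\frac qL(\zeta_t^2+\mathcal G_t)\le\Psi(w^t)\le f_\lambda(w^t),\tag{14}
$$
$$
\Psi(w^{t+1})\le\Psi(w^t)-\frac{7\gamma}{15}\|g\|^2+14\gamma q^4\zeta_t^2.\tag{15}
$$

*Proof.* Let $v_{k,j}$ be a minimizer at $w$, and put $v_{k,0}=w$. Then $v_{k,j}=w-j\eta\nabla F_k^\lambda(v_{k,j})$, so $v_{k,j}\in\mathcal B_r$ by Lemma 2. Smoothness gives $\|v_{k,j}-w\|\le j\eta(\Gamma_k+L\|v_{k,j}-w\|)$, and hence $L\|v_{k,j}-w\|\le\bar q\,\Gamma_k$.

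The upper bound in (14) follows by taking $v=w$. For the lower bound, let $j\ge1$ and $\rho=\|v_{k,j}-w\|$. Since $j\eta L\le q$,
$$
\Psi_{k,j}(w)\ge F_k^\lambda(w)-\Gamma_k\rho+\frac{1-q}{2j\eta}\rho^2\ge F_k^\lambda(w)-\frac{j\eta\,\Gamma_k^2}{2(1-q)} .
$$
The mean of $j\eta$ over $j<E$ is $q/(2L)$. Averaging and applying (11) proves (14).

For (15), put $\tilde g=\operatorname{avg}\nabla F_k^\lambda(v_{k,j})$. We have
$$
w_{k,j}-v_{k,j}=\eta\sum_{i<j}\big(\nabla F_k^\lambda(v_{k,j})-\nabla F_k^\lambda(w_{k,i})\big),
$$
and each summand has norm at most $2\bar q\,\Gamma_k$. Therefore $L\|w_{k,j}-v_{k,j}\|\le2q\bar q\,\Gamma_k$. By (11), (5) and $\kappa q^4\le16^{-4}$,
$$
\|g-\tilde g\|^2\le4q^2\bar q^2\sum_kp_k\Gamma_k^2\le10q^4(\zeta_t^2+\mathcal G_t)\le14q^4\zeta_t^2+\tfrac1{30}\|g\|^2 .
$$
Now use $v_{k,j}+w^{t+1}-w\in\mathcal B_{3r}$ as a competitor in the definition of $\Psi_{k,j}(w^{t+1})$. The quadratic penalty is unchanged. Smoothness, $\gamma L\le\frac12$ and Young's inequality then give
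$$
\Psi(w^{t+1})\le\Psi(w)-\gamma\langle\tilde g,g\rangle+\frac\gamma4\|g\|^2\le\Psi(w)-\frac\gamma2\|g\|^2+\gamma\|g-\tilde g\|^2 .
$$
The last two displays imply (15). ∎

*Proof of Theorem 1.* Let $g_\Phi$ be the kernel component of $g$. By smoothness, $\gamma L\le1$ and (13),
$$
\begin{aligned}
h_\lambda(\Phi^{t+1})\le f_\lambda(\Phi^{t+1},\theta^\star(\Phi^t))&\le h_\lambda(\Phi^t)-\gamma\langle\nabla h_\lambda(\Phi^t),g_\Phi\rangle+\frac\gamma2\|g_\Phi\|^2\\
&\le h_\lambda(\Phi^t)-\frac\gamma2\|\nabla h_\lambda(\Phi^t)\|^2+\gamma(X^2+Y^2).
\end{aligned}
$$
Substituting (12) gives (4). Inequality (5) is Lemma 5.

A step of size $1/L$ in the kernel block from $w^\star$ shows that $f_\lambda^\star\le h_\lambda(\Phi^t)-\|\nabla h_\lambda(\Phi^t)\|^2/(2L)$. Hence $\mathcal G_t\le2L(B_t+R_t)$, and (14) yields
$$
\Psi(w^t)-f_\lambda^\star\ge(1-2q)(B_t+R_t)-\frac qL\zeta_t^2,\qquad\Psi(w^0)-f_\lambda^\star\le\Delta .
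$$
Summing (15) proves (6). The left-hand side of (6) is nonnegative, so
$$
\|g^{\hat\tau}\|^2\le\frac1T\sum_{t<T}\|g^t\|^2\le\frac{15(\Delta+q\zeta^2/L)}{7\gamma T}+30q^4\zeta^2 .
$$
Combining this with (5) proves (7). ∎

### A.2 Proof of Theorem 2

All instances use the same scalar loss. Let $\ell_\circ(o)=3-\log o$ on $[\frac14,4]$. Extend it to $\mathbb R$ by setting $\ell_\circ'(o)=-4$ for $o\le\frac14$ and $\ell_\circ'(o)=\min\{0,(o-8)/16\}$ for $o\ge4$. This function is nonnegative, convex, $4$-Lipschitz and $16$-smooth, and $\ell_\circ(0)<6$.

**Lemma 7.** *Let $z_1,z_2:\mathbb R^2\to\mathbb R^2$ be smooth. Suppose that $\sqrt\lambda z_k$ and its first two derivatives are bounded by an absolute constant. Then there is a linear-attention problem with $n=6$, $d=3$ and a positive feature map, satisfying (A1) and (A2) with absolute constants, that has an invariant affine subspace with coordinates $(x,u)\in\mathbb R^2\times\mathbb R^2$ on which*
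$$
F_k^\lambda=\ell_\circ(\langle z_k(x),u\rangle)+\tfrac12\|u\|^2 .
$$
*On this subspace a local step is*
$$
x\leftarrow x-\eta\nabla_xF_k^\lambda,\qquad u\leftarrow u-\eta\lambda\nabla_uF_k^\lambda .
$$
*Moreover, $h_\lambda=\min_u\sum_kp_kF_k^\lambda$ and $\|\nabla h_\lambda\|=\|\nabla_xh_\lambda\|$ there.*

*Proof.* Let $\iota$ be a linear isometry from $\mathbb R^2$ onto the plane orthogonal to $\mathbf 1\in\mathbb R^3$. Fix a smooth function $\Lambda$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For $v\in\mathbb R^3$, set
$$
\varphi(v)=C\mathbf 1+\iota\Big(\sum_{k=1}^2\Lambda(v_1-k)\sqrt\lambda\,z_k\big(\tfrac{v_2}k,\tfrac{v_3}k\big)+\big(\Lambda(v_1-3),\Lambda(v_1-4)\big)\Big).
$$
For a large absolute constant $C$, this map is positive and satisfies (A2) with absolute constants.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Client $k\in\{1,2\}$ has one input $H$, with rows $k\mathbf e_1,-k\mathbf e_1,\mathbf e_2,-\mathbf e_2,\mathbf e_3,-\mathbf e_3$. The loss is $\ell_\circ$ applied to the first entry of the output. Consider the parameters
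$$
W^Q=\begin{pmatrix}1&x_1&x_2\\0&0&0\\0&0&0\end{pmatrix},\qquad W^K=\begin{pmatrix}0&0&0\\3&0&0\\4&0&0\end{pmatrix},\qquad W^V=\frac1{\sqrt\lambda}\begin{pmatrix}u_0\\u_1\\u_2\end{pmatrix},
$$
and put $u=(u_1,u_2)$. The constant features of opposite tokens cancel, so $\varphi(HW^K)^\top HW^V=\iota(u)/\sqrt\lambda$. The first row of $\varphi(HW^Q)$ is $C\mathbf 1+\sqrt\lambda\,\iota(z_k(x))$. The first output is therefore $\langle z_k(x),u\rangle$.

These identities persist when the entries of $W^Q,W^K$ other than $x$ are perturbed by less than $1/8$. Hence the derivatives of $F_k^\lambda$ and $h_\lambda$ in those entries vanish. The coordinate $u_0$ appears only in the ridge term, so $u_0=0$ is both invariant and optimal. The update of $u$ follows from the scaling by $\sqrt\lambda$. ∎

Fix a smooth function $\chi$ with $\chi(s)=s$ on $[-2,2]$ and with $\chi,\chi',\chi''$ bounded. Every instance below starts with $\|u\|^2\le\frac87$ and with outputs in $(\frac14,4)$. Thus $f_\lambda(w^0)<6$, and the instance lies in $\mathcal P_\lambda$ once $C_0$ is large enough.

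In the first instance, the optimal value block rotates and the current value block follows it at a fixed angle.

**Lemma 8.** *If $\eta\le1$, some instance satisfies*
$$
\|\nabla h_\lambda(\Phi^t)\|^2\ge\min\Big\{\frac18,\frac1{6\lambda^2\gamma T}\Big\}\qquad\text{for all }t\le T .
$$

*Proof.* Put $\nu=\eta\lambda\le1$, and define positive numbers $a,\omega,\varrho,b$ and an angle $\beta\in(0,\frac\pi2)$ by
$$
a^2=\min\Big\{\frac14,\frac1{3\lambda\gamma T}\Big\},\quad\omega=\nu a,\quad\varrho^{-2}=1-\frac{1-\cos\omega}\nu,\quad\tan\beta=\frac{\varrho^2\sin\omega}\nu,\quad b=a+\tan\beta .
$$
We have $(1-\cos\omega)/\nu\le\frac18$ and $\omega\le\frac12$. Hence $1\le\varrho^2\le\frac87$ and $0.95a\le\tan\beta\le\frac87a$. It follows that $b\le3a$ and $\sin^2\beta\ge a^2/2$.

Write $\xi(\psi)=(\cos\psi,\sin\psi)$ and $\psi=\sqrt\lambda\,x_1$. Give both clients the map
$$
z(x)=e^{\chi(b\psi)}\Big[\xi(\psi)+\lambda^{-1/2}\sin(x_2)\,\xi\big(\psi-\beta+\tfrac\pi2\big)\Big].
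$$
Since $\lambda\le1$ and $b\le\frac32$, Lemma 7 applies. The clients are identical, so averaging has no effect. We claim that, after $i\le ET$ local steps in total, the state is
$$
\psi=i\omega,\qquad x_2=0,\qquad u=\varrho\,\xi(\psi-\beta).\tag{16}
$$
The case $i=0$ defines the initialization.

At the state (16), we have $0\le b\psi\le3a^2\lambda\gamma T\le1$, and the output $e^{b\psi}\varrho\cos\beta$ lies in $(\frac14,4)$. Nearby, the objective is therefore $F=3-\log\langle z(x),u\rangle+\frac12\|u\|^2$. Differentiating at (16) gives
$$
\partial_\psi F=-b+\tan\beta=-a,\qquad\partial_{x_2}F=0,\qquad\nabla_uF=u-\frac{\xi(\psi)}{\varrho\cos\beta}.
$$
So $\psi$ increases by $\nu a=\omega$, and $x_2$ stays zero. In the orthonormal frame $\xi(\psi-\beta),\ \xi(\psi-\beta+\frac\pi2)$, the next value of $u$ is
$$
\Big((1-\nu)\varrho+\frac\nu\varrho,\ \frac{\nu\tan\beta}\varrho\Big)=\varrho(\cos\omega,\sin\omega).
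$$
This proves (16) by induction.

At these states $\|z(x)\|\in[1,e]$. For nearby $x$, the point $u=z(x)/\|z(x)\|$ is stationary in $u$, and so it is the minimizer. Thus $h_\lambda=\frac72-\log\|z(x)\|$ locally, and
$$
|\partial_{x_2}h_\lambda|^2=\frac{\sin^2\beta}\lambda\ge\frac{a^2}{2\lambda}.
$$
The lemma follows from the definition of $a$. ∎

The remaining instances use a single kernel coordinate, which we call $x$. They have $z_k=(s_k(x),0)$ and start at $u=(1,0)$. Wherever $s_k(x)\in(\frac14,4)$, put $V_k=-\log s_k$. Near $u=(1,0)$ the objective separates:
$$
F_k^\lambda=3+V_k(x)-\log u_1+\tfrac12\|u\|^2 .
$$
A local step then leaves $u=(1,0)$ unchanged and performs gradient descent on $V_k$. Where both $s_k$ lie in $(\frac14,4)$, the profile is $h_\lambda=\frac72+\sum_kp_kV_k$.

**Lemma 9.** *If $E\ge2$ and $\eta\le1$, some instance satisfies*
$$
\|\nabla h_\lambda(\Phi^t)\|\ge\frac3{320}\min\{1,\gamma\lambda^{-3/2}\}\qquad\text{for all }t .
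$$

*Proof.* We make $x=0$ a fixed point of the server and start there.

*Case $\gamma\le1$.* Let $b_1=\min\{\lambda^{-1/2},\gamma^{-1/2}\}$ and $b_2=b_1/4$. Take $s_1=1+b_1\chi(x)$ and $s_2=1-b_2\chi(x)$. Lemma 7 applies because $\sqrt\lambda b_1\le1$.

Each client moves in the direction that increases its own $s_k$, by at most $\eta b_k$ per step. Hence $|x|\le\gamma b_1\le1$ throughout the round. The value of $s_k$ after $j$ steps satisfies $s_{k,0}=1$ and $s_{k,j+1}=s_{k,j}+\eta b_k^2/s_{k,j}$. Since $\gamma b_k^2\le1$,
$$
1+\tfrac12j\eta b_k^2\le s_{k,j}\le1+j\eta b_k^2\le2 .
$$
Put $m_k=\frac1E\sum_{j<E}s_{k,j}^{-1}$. The last display gives
$$
\tfrac18\eta(E-1)b_k^2\le1-m_k\le\tfrac12\eta(E-1)b_k^2 .
$$
Therefore $m_2-m_1\ge\frac3{32}\eta(E-1)b_1^2\ge\frac3{64}\gamma b_1^2$.

The clients finish at $\gamma b_1m_1$ and $-\gamma b_2m_2$. Choose the weights so that $p_1b_1m_1=p_2b_2m_2$. Then the server returns to zero. Also $p_1\ge\frac15$, because $m_2\ge m_1$. Since $m_2\le1$,
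$$
|h_\lambda'(0)|=p_1b_1\Big(1-\frac{m_1}{m_2}\Big)\ge\frac3{320}\gamma b_1^3=\frac3{320}\min\{\gamma\lambda^{-3/2},\gamma^{-1/2}\}.
$$
As $\gamma^{-1/2}\ge1$, this proves the claim.

*Case $\gamma>1$.* Let $m=\frac1E\sum_{j<E}(1-\eta)^j$. Take equal weights and $s_k=e^{-V_k}$, where $V_1=\frac12(\chi(x)-1)^2$ and $V_2=m\chi(x)$. The clients move monotonically to $\gamma m$ and $-\gamma m$, and $\gamma m=1-(1-\eta)^E\le1$. Each has $|V_k|\le1$ along its path, so $s_k\in(\frac14,4)$ there. The server returns to zero.

At least $E/3$ of the indices $j<E$ satisfy $j\ge E/2$, and for these $(1-\eta)^j\le e^{-1/2}$. Hence
$$
|h_\lambda'(0)|=\frac{1-m}2\ge\frac{1-e^{-1/2}}6>\frac1{16}.\qquad∎
$$

**Lemma 10.** *If $\eta\ge1$, or if $E=1$ and $\eta\ge\lambda$, some instance satisfies $\|\nabla h_\lambda(\Phi^t)\|\ge\frac12$ for all $t$.*

*Proof.* If $\eta\ge1$, put $b=\lfloor\eta\rfloor/\eta\in[\frac12,1]$. Give both clients $s_k=e^{-V}$ with $V=\frac b{2\pi}\sin(2\pi x)$, and start at zero. Every step subtracts the integer $\lfloor\eta\rfloor$. All iterates are therefore integers, where $h_\lambda'=b$.

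If $E=1$ and $\lambda\le\eta<1$, put $b=\sqrt{3/(2\eta)}$, so that $\sqrt\lambda\,b\le\sqrt{3/2}$. Take equal weights and $s_{1,2}=1\pm b\chi(x)$, and start at $x=1/(2b)$. At $x=\pm1/(2b)$ we have $s_k\in\{\frac12,\frac32\}$ and
$$
h_\lambda'(x)=\frac{b^2x}{1-b^2x^2}=\frac{2x}\eta .
$$
A round maps $x$ to $x-\eta h_\lambda'(x)=-x$. Hence $|h_\lambda'|=2b/3>\frac12$ at every server iterate. ∎

*Proof of Theorem 2.* If $\eta\ge1$, apply Lemma 10. Now let $\eta<1$. Lemma 8 gives the first term of the bound. Lemma 9 gives the second term when $E\ge2$, and that term is zero when $E=1$. Choosing the instance for the larger term gives their sum up to a factor of two.

If $\lambda\le\eta<1$, a constant lower bound follows from Lemma 10 when $E=1$. When $E\ge2$, it follows from Lemma 9, because $\gamma\lambda^{-3/2}\ge1$. ∎

### A.3 Proof of Corollary 1

On $\mathcal P_\lambda$ we have $\Delta+q\zeta^2/L=O(1)$ and $\zeta^2=O(\lambda^{-1})$. Suppose that $\gamma\le c\lambda$ and $\eta(E-1)\le c\lambda^2$ for a small enough $c$. Then the step-size conditions of Theorem 1 hold and $\kappa q^2=O(1)$, so (7) gives (8). Take $\gamma=c\lambda$ if $E=1$, and $\gamma=c\lambda^{3/2}\epsilon$ if $E\ge2$. The latter is admissible when $\epsilon\le\sqrt\lambda$. In both cases $T=O(\lambda^{-2}\gamma^{-1}\epsilon^{-2})$ rounds make $\mathcal G_{\hat\tau}\le\epsilon^2$.

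Conversely, let $\epsilon^2<c_0$, and suppose that $(\eta,T)$ succeeds on all of $\mathcal P_\lambda$. Theorem 2 forces
$$
\eta<\lambda,\qquad\eta(E-1)\le\frac{\lambda^{3/2}\epsilon}{\sqrt{c_0}},\qquad T\ge\frac{c_0}{\lambda^2\gamma\epsilon^2}.
$$
For $E=1$, use $\gamma<\lambda$. For $E\ge2$, use $\gamma\le2\eta(E-1)$. ∎

### A.4 Proof of Corollary 2

Substitute $\Phi=\sqrt\lambda\,\tilde\Phi$. In the variables $(\tilde\Phi,\theta)$, the method is exactly (2) with step $\eta$. The three bounds of Lemma 1 hold with constants $A_0$, $\sqrt\lambda A_1$ and $\lambda A_2$. Formula (3) now gives $L=\Theta(1)$, so $\kappa=\Theta(\lambda^{-1})$ and $\zeta^2=O(1)$.

The profile gradient in the new variables is $\sqrt\lambda\,\nabla h_\lambda$. Thus (7) yields
$$
\frac\lambda T\sum_{t<T}\|\nabla h_\lambda(\Phi^t)\|^2=O\Big(\frac1{\lambda\gamma T}+q^2+\frac{q^4}\lambda\Big).
$$
Take $\gamma=c$ if $E=1$, and $\gamma=c\sqrt\lambda\,\epsilon$ if $E\ge2$. For small $c$, both choices satisfy the step-size conditions, and the drift terms contribute at most $\lambda\epsilon^2/2$. Hence $T=O(\lambda^{-2}\gamma^{-1}\epsilon^{-2})$ suffices. ∎

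### A.5 Proof of Proposition 1

Phase 2 is iteration (2) for a model in which $Z=Z(H;\Phi^\tau)$ does not depend on $\Phi$. This model satisfies the three bounds of Lemma 1, and $\|\theta^\tau\|\le r$. Section A.1 therefore applies with the same $L$ and with zero profile gradient.

Index the Phase 2 rounds by $s\ge0$. Let $\bar g^s$ be the normalized server movement and $\bar R_s$ the residual, so that $\bar R_0=R_\tau$. By (12), (13) and the bound $2L\ell_0$ on the squared heterogeneity,
$$
\|\bar g^0\|^2\le2X^2+2Y^2\le5LR_\tau+12q^2L\ell_0 .
$$
Each local objective is $\lambda$-strongly convex and $L$-smooth in $\theta$, so each local step is a $(1-\eta\lambda)$-contraction. A full round is an average of $E$-fold compositions of such steps, and thus contracts by a factor of at most $e^{-\lambda\gamma}$. Hence $\|\bar g^S\|\le e^{-\lambda\gamma S}\|\bar g^0\|$. By (5),
$$
2L\bar R_S\le14\kappa e^{-2\lambda\gamma S}\big(5LR_\tau+12q^2L\ell_0\big)+172q^2L\ell_0 .
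$$
Divide by $2L$ and use $f_\lambda(w_{\tau,S})-f_\lambda^\star=B_\tau+\bar R_S$. ∎

### A.6 Remarks on the Comparison with Earlier Work

**Remark 1 (losses that are not bounded below).** In Theorem 1 of [7], $\|\nabla\ell\|\le G_O$. All value iterates have norm at most $B_\theta$, and so does every $\theta^\star(\Phi)$ by [7, Lemma 3]. Let $\sigma(s)=s+\frac12$ for $s\ge0$ and $\sigma(s)=\frac12\max\{s+1,0\}^2$ for $s<0$. The loss
$$
\tilde\ell(O,y)=\sigma\big(\ell(O,y)-\ell(0,y)+G_OA_0B_\theta\big)
$$
is nonnegative, convex and $(L_O+G_O^2)$-smooth. On $\|O\|\le A_0B_\theta$, it has the same gradient as $\ell$ and differs from $\ell$ by a term independent of $O$. Replacing $\ell$ by $\tilde\ell$ therefore leaves the iterates, $\nabla h_\lambda$, $B_t$, $R_t$ and $\zeta_t$ unchanged. Thus Theorem 1 applies to every problem covered by (1).

**Remark 2 (the generic rows of Table 1).** Consider $L'$-smooth clients with gradient dissimilarity at most $M'$. The nonconvex FedAvg rate [2, 3] gives $\|\nabla f_\lambda\|\le\delta$ within $O(L'\Delta\delta^{-2}+L'\Delta M'\delta^{-3})$ rounds, and the second term is absent when $E=1$. Strong convexity gives $\|\nabla h_\lambda\|\le(1+L_{\Phi\theta}/\lambda)\|\nabla f_\lambda\|$, where $L_{\Phi\theta}$ is the Lipschitz constant of $\nabla_\Phi f$ in $\theta$.

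For a Lipschitz loss and value blocks of norm at most $\rho\ge1$, the estimates in [7, Lemmas 1 and 2] give $L'=O(\rho^2)$ and $L_{\Phi\theta},M'=O(\rho)$. Taking $\delta$ of order $\lambda\epsilon/\rho$ yields $O(\rho^4\lambda^{-2}\epsilon^{-2})$ rounds for $E=1$ and $O(\rho^6\lambda^{-3}\epsilon^{-3})$ rounds for $E\ge2$. The second row of Table 1 uses $\rho=\Theta(\lambda^{-1})$, the smallest radius allowed in [7]. The third row uses the radius $r=\Theta(\lambda^{-1/2})$ of Lemma 2.
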